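# Boosting with Confidence Oracles: A Simpler Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we revisit the boosting scheme designed by Janodet, Nock, Sebban and Suchier to learn automata from noisy data. Its main guarantee is that the error on the examples trusted by an oracle vanishes exponentially fast. The usual proof of the key estimate identifies each coefficient as a minimizer, bounds the exponential by a chord, and solves an auxiliary minimization problem. We replace these three steps by one identity on pairs of examples and one use of $1+u\le e^u$. We obtain the whole result, for the same algorithm, under the same assumption and with the same constants.

## 1. Introduction

Boosting builds an accurate classifier from weak hypotheses, trained on successive reweightings of a sample. Its best known instance, ADABOOST (Freund & Schapire, 1997), concentrates on the misclassified examples, which is harmful when their labels are wrong. Motivated by grammatical inference, Janodet et al. (2004) proposed a variant in which an oracle indicates which labels can be trusted. Their main theorem is spread over three lemmas. It states that, under a weak learning assumption, the coefficient of each hypothesis is unique and lies in an explicit positive interval, and that the error on the trusted examples decreases at an explicit exponential rate.

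The heart of this result is the inequality $Z_t\le\sqrt{1-r_t^2}$, where $Z_t$ normalizes the weights and $r_t$ is the rescaled edge of the current hypothesis. For discrete ADABOOST, it is an equality obtained by direct computation. With real-valued confidences, the coefficient has in general no closed form, and an argument is needed.

The simplest one we know of is due to Schapire and Singer (1999). It rests on the chord bound for the exponential, familiar from Hoeffding (1963). This is the argument of Janodet et al. (2004), and later studies still rely on it (Mukherjee et al., 2013). Other routes use Pinsker's inequality (Warmuth et al., 2006) or a quadratic upper bound on the loss (Telgarsky, 2013), but they lead to the weaker estimate $\exp(-r_t^2/2)$. Nock and Nielsen (2007) obtain closed forms by changing the update rule, and so analyze a different algorithm.

Our approach is to bound $Z_t^2$ rather than $Z_t$. This square is an average over pairs of examples. The equation that defines the coefficient lets us insert two factors in this average without changing its value, after which the bound holds term by term. We never need to know that the coefficient minimizes anything.

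Using two independent copies is a classical device, as in the proof of Chebyshev's sum inequality. The view of the update as enforcing a linear constraint is due to Kivinen and Warmuth (1999). Our contribution is the identity in the proof of Lemma 3, which we have not seen elsewhere. Lemma 1 is the standard argument of Schapire and Singer (1999), and Lemma 2 condenses the corresponding proof of Janodet et al. (2004). We prove both, so that no cited result is needed.

Section 2 recalls the algorithm. In Section 3 we prove the three lemmas and deduce the theorem. In Section 4 we explain where the identity comes from and compare it with the earlier arguments.

## 2. The Oracle-Based Boosting Algorithm

We keep the notation of Janodet et al. (2004). The sample $E$ contains $m$ examples. Each $x\in E$ comes with a label $y(x)\in\{-1,+1\}$ and a fixed confidence $q(x)\in[-1,1]\setminus\{0\}$. The *suspicious* examples form $E_N=\{x:q(x)<0\}$. The *trusted* ones form $E_{\overline N}=E\setminus E_N$, which we suppose nonempty. We write
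$$\underline q=\min_{x\in E}|q(x)|,\qquad \overline q=\max_{x\in E}|q(x)|.$$

At round $t$, a weak learner WL receives a distribution $\mathbf w_t$ on $E$ and returns a hypothesis $h_t$ with values in $\{-1,+1\}$. In the original application $h_t$ is an automaton, but this plays no role here. Let
$$a_t(x)=\begin{cases}q(x)y(x)h_t(x)&\text{if }x\in E_{\overline N},\\ -q(x)&\text{if }x\in E_N.\end{cases}$$
Thus $|a_t(x)|=|q(x)|$, and $a_t(x)<0$ iff $x$ is a trusted example misclassified by $h_t$. The coefficient $c_t$ is defined by
$$\sum_{x\in E}w_t(x)\,a_t(x)\,e^{-c_ta_t(x)}=0.\tag{1}$$
Algorithm 1 gives the whole procedure.

> **for all** $x\in E$ **do** $w_0(x)\leftarrow 1/m$;
> **for** $t=0$ **to** $T$ **do**
> $\quad h_t\leftarrow \mathrm{WL}(E,\mathbf w_t)$;
> $\quad c_t\leftarrow$ the solution to (1);
> $\quad Z_t\leftarrow\sum_{x\in E}w_t(x)e^{-c_ta_t(x)}$;
> $\quad$**for all** $x\in E$ **do** $w_{t+1}(x)\leftarrow w_t(x)e^{-c_ta_t(x)}/Z_t$;
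> **return** $H_T=\sum_{t=0}^Tc_th_t$;

Algorithm 1: The boosting scheme of Janodet et al. (2004).

All weights remain strictly positive. The quantity to be bounded is the error on the trusted examples, where we count ties as mistakes:
$$\varepsilon(E_{\overline N},H_T)=\frac{|\{x\in E_{\overline N}:y(x)H_T(x)\le0\}|}{|E_{\overline N}|}.$$

## 3. Convergence using Pairs of Examples

We first relate the error to the normalization coefficients. This step is valid for any real numbers $c_t$.

**Lemma 1** $\ \varepsilon(E_{\overline N},H_T)\le (m/|E_{\overline N}|)\prod_{t=0}^TZ_t$.

**Proof:** A trusted example $x$ has final weight
$$w_{T+1}(x)=\frac{e^{-q(x)y(x)H_T(x)}}{m\prod_t Z_t},$$
which is at least $1/(m\prod_tZ_t)$ if $y(x)H_T(x)\le0$. The weights sum to 1, so there are at most $m\prod_tZ_t$ such examples. □

To go further we need the *weak learning assumption* (WLA) of Janodet et al. (2004), which reads
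$$\gamma_t:=\frac{\sum_{x\in E_{\overline N}}w_t(x)q(x)y(x)h_t(x)}{\sum_{x\in E_{\overline N}}w_t(x)q(x)}>0.$$
Clearly $\gamma_t\le1$. If $\gamma_t=1$, then $h_t$ alone makes no error on $E_{\overline N}$, and (1) has no solution since all its terms are positive. The original analysis sets this case aside in the proof of its Lemma 2. We do the same, and assume from now on that $0<\gamma_t<1$.

Let $P_t$ (resp. $M_t$) be the sum of $w_t(x)|q(x)|$ over the examples with $a_t(x)>0$ (resp. $a_t(x)<0$). Then $M_t>0$ because $\gamma_t<1$. Moreover, the *edge* $\mu_t=\sum_{x\in E}w_t(x)a_t(x)=P_t-M_t$ satisfies
$$\mu_t=\gamma_t\sum_{x\in E_{\overline N}}w_t(x)|q(x)|+\sum_{x\in E_N}w_t(x)|q(x)|\ \ge\ \gamma_t\,\underline q\ >\ 0.\tag{2}$$
Hence $L_t=\frac12\ln(P_t/M_t)$ is well defined and positive.

**Lemma 2** *Equation (1) has exactly one solution, and $0<L_t/\overline q\le c_t\le L_t/\underline q$.*

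**Proof:** Each term of (1) is continuous and strictly decreasing in $c_t$. If we replace $c_t$ by $L_t/|q(x)|$ in the term of each $x$, the sum becomes $P_te^{-L_t}-M_te^{L_t}=0$. So the sum is $\ge0$ at $c_t=L_t/\overline q$ and $\le0$ at $c_t=L_t/\underline q$. It therefore vanishes in this interval, and only once on $\mathbb R$. □

This is the original interval, since the quantity written $W_{q,t}(E^-_{\overline N,t})$ by Janodet et al. (2004) equals $M_t/(P_t+M_t)$. Its length is less than $(\overline q/\underline q)c_t$, so bisection finds $c_t$ to relative precision $\epsilon$ in $\mathcal O(\ln(\overline q/\underline q)+\ln(1/\epsilon))$ steps, as they observed.

We now come to the central estimate.

**Lemma 3** $\ Z_t^2\le 1-(\mu_t/\overline q)^2$.

**Proof:** Let $A$ and $B$ be the values of $a_t$ on two examples drawn independently from $\mathbf w_t$, and let $U=c_t(A+B)$. Then
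$$Z_t^2=\mathbb E\left[\Big(1-\frac{AB}{\overline q^{\,2}}\Big)(1+U)\,e^{-U}\right]\le\mathbb E\left[1-\frac{AB}{\overline q^{\,2}}\right]=1-\frac{\mu_t^2}{\overline q^{\,2}}.\tag{3}$$
For the first equality, expand the two parentheses. The constant term gives $\mathbb E[e^{-U}]=Z_t^2$. The other monomials, $A$, $B$, $AB$, $A^2B$ and $AB^2$, all have degree one in $A$ or in $B$. By independence, each contributes a multiple of $\mathbb E[Ae^{-c_tA}]$, which is zero by (1). The inequality holds because $AB\le\overline q^{\,2}$ and $1+U\le e^U$. □

Putting the lemmas together gives the result of Janodet et al. (2004).

**Theorem 1** *Suppose that $0<\gamma_t<1$ at each round $t=0,\dots,T$. Then each $c_t$ exists, is unique and satisfies $0<L_t/\overline q\le c_t\le L_t/\underline q$. Furthermore,*
$$Z_t\le\sqrt{1-\Big(\frac{\underline q\gamma_t}{\overline q}\Big)^2}<\exp\left(-\frac12\Big(\frac{\underline q\gamma_t}{\overline q}\Big)^2\right),\tag{4}$$
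*and*
$$\varepsilon(E_{\overline N},H_T)\le\frac m{|E_{\overline N}|}\prod_{t=0}^T\sqrt{1-\Big(\frac{\underline q\gamma_t}{\overline q}\Big)^2}<\frac m{|E_{\overline N}|}\exp\left(-\frac{\underline q^2}{2\overline q^{\,2}}\sum_{t=0}^T\gamma_t^2\right).\tag{5}$$

**Proof:** The claims on $c_t$ are Lemma 2. Lemma 3 and (2) give the first inequality of (4), and the second follows from $1+u<e^u$ for $u\ne0$. Lemma 1 then gives (5). □

In particular, if $\gamma_t\ge\gamma>0$ at every round, then $H_T$ classifies all trusted examples correctly as soon as $T+1\ge2\,(\overline q/(\underline q\gamma))^2\ln m$.

## 4. Remarks on the Proof

Nothing in this section is needed for Theorem 1.

### 4.1. The Choice of the Two Factors

Suppose first that $|q(x)|=\overline q$ for every $x$, as in discrete ADABOOST. By (1), the two signs of $a_t$ then have equal mass under $\mathbf w_{t+1}$. So the pairs of opposite signs carry exactly half of $Z_t^2=\mathbb E[e^{-U}]$. On these pairs $U=0$, and the coefficient $c_t$ disappears. The factor $1-AB/\overline q^{\,2}$ counts these pairs twice and discards the others.

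With arbitrary confidences, $U$ need not vanish on the pairs that are kept. The factor $1+U$ cancels $e^{-U}$ to first order, and by (1) it can be inserted at no cost.

The proof also shows when Lemma 3 is tight. Equality in (3) means that every pair has $U=0$ or $AB=\overline q^{\,2}$. This is true when $|q|$ is constant. Conversely, a pair $(x,x)$ has $U=2c_ta_t(x)\ne0$, so equality forces $|q(x)|=\overline q$ for all $x$.

### 4.2. Comparison with Earlier Arguments

Let $r_t=\mu_t/\overline q$. In its most compact form, the argument of Schapire and Singer (1999) reads
$$Z_t=\min_{c}\mathbb E[e^{-cA}]\le\min_c\left(\frac{1+r_t}2e^{-c\overline q}+\frac{1-r_t}2e^{c\overline q}\right)=\sqrt{1-r_t^2}.$$
Each of these three relations needs its own analytic argument. The first recognizes (1) as a stationarity condition and uses convexity to get a global minimum. The second is the chord inequality. The third solves another minimization problem, whose solution is a coefficient that the algorithm does not in general use. In (3), both equalities are algebraic, the only analytic fact is $1+u\le e^u$, and there is no parameter to choose. The chord argument does give a guarantee for its auxiliary coefficient as well, which (3) does not, but that guarantee is no part of Theorem 1.

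One may also start from the fact that $-\ln Z_t$ is the relative entropy of $\mathbf w_{t+1}$ with respect to $\mathbf w_t$ (Kivinen & Warmuth, 1999). Pinsker's inequality then gives only $Z_t\le\exp(-r_t^2/2)$. The square root can be recovered by rounding $a_t$ at random to $\pm\overline q$ and applying the data processing inequality, which must in turn be proved. Our argument shares with this route the direct use of constraint (1), but it needs neither entropy nor rounding.

## 5. Conclusion

We gave a complete proof of the convergence of boosting with a confidence oracle, in which the main estimate reduces to the single line (3). The algorithm, the interval for the coefficients and the rate are those of Janodet et al. (2004). The proof of Lemma 3 uses only equation (1) and the bound $|a_t|\le\overline q$. It thus applies unchanged to ADABOOST with bounded real-valued hypotheses and exact line search. Whether similar identities exist for other losses, such as the logistic one, is a question we leave open.
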